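\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\Sym}{{\mathbb S}^\circ}
\newcommand{\cL}{{\mathcal L}}

\begin{document}

\title{\bf The power of eigenvalue tests for the independence of two normal vectors where only one dimension is large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trace test of Li, Chen and Yao (2015) for the independence of two normal vectors depends on the data only through three spectra: those of the sample covariance matrix and of its two diagonal blocks. We determine how much power these spectra contain under local alternatives when $p_1$ is fixed, $p_2/n\to c\in(0,\infty]$ and $p_2=o(n^2)$. Let the population blocks be $\sigma I$ and $I$. If $|\sigma-1|\le\sqrt c$, no function of the three spectra is asymptotically more powerful than the trace test at any local alternative. If $|\sigma-1|>\sqrt c$, the trace test can be strictly improved within this class whenever the rescaled canonical correlations have unequal limits. The limit experiment is identified in both cases. The results extend to an arbitrary first block if the short vector is standardized. They extend to a well-conditioned second block, under a separation condition, if the power is averaged over the direction of dependence. The restriction to spectra can be costly: for large fixed $p_1$ there are alternatives at which every such test of level $0.05$ has limiting power below $0.18$, while a simple test outside the class has limiting power close to one. The proof uses measure-preserving flows that leave the spectrum of a finite-rank perturbation unchanged.
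\end{abstract}

\noindent{\it Keywords:} Covariance matrix; High-dimensional testing; Independence test; Isospectral flow; Power envelope.

\section{Introduction}

In gene co-expression studies one often has to decide whether a short vector of measurements is related to a long one, whose dimension is comparable to the sample size or larger. Li, Chen and Yao (2015) met this situation in RNA-sequencing data and gave a test for it. Their test outperforms two competitors in simulations, which raises the question of how much room for improvement is left.

Let $\X$ and $\Y$ be jointly normal, with dimensions $p_1$ and $p_2$. Write their covariance matrix, and the sample covariance matrix on $n$ degrees of freedom, as
\[
\Sigma=\begin{pmatrix}\Sigma_{xx}&\Sigma_{xy}\\ \Sigma_{yx}&\Sigma_{yy}\end{pmatrix},\qquad
S_n=\begin{pmatrix}S_{xx}&S_{xy}\\ S_{yx}&S_{yy}\end{pmatrix}.
\]
The hypothesis is $H_0:\Sigma_{xy}=0$. The trace test rejects for large values of
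\[
T_n=\frac{n}{\sqrt{2k_n}}\frac{\hat\gamma_{xy}}{\sqrt{\hat\gamma_{xx}\hat\gamma_{yy}}},\qquad
\hat\gamma_{ab}=k_n\Big[\tr(S_{ab}S_{ba})-\frac1n\tr(S_{aa})\tr(S_{bb})\Big],
\]
where $a,b\in\{x,y\}$ and $k_n=n^2/\{(n-1)(n+2)\}$. Asymptotic normality was established by Srivastava and Reid (2012) when both dimensions grow, and by Li, Chen and Yao (2015) when only one does.

The latter authors point out that $\hat\gamma_{xy}$ can be computed from the eigenvalues of $S_{xx}$, $S_{yy}$ and $S_n$. We call a test \emph{spectral} if it is a measurable function of these three spectra. Besides $T_n$, the class contains the likelihood ratio test of Wilks (1935) and its correction by Jiang, Bai and Zheng (2013). It also contains all tests built on linear spectral statistics, on extreme eigenvalues, or on the fine pattern in which the eigenvalues of $S_n$ and $S_{yy}$ interlace.

The closest earlier results are
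\begin{enumerate}
\item the minimax lower bound of Ramdas et al.\ (2016), which shows for bounded $(p_1+p_2)/n$ that $\tr(\Sigma_{xy}\Sigma_{yx})$ must be at least of order $\sqrt{p_1p_2}/n$ to be detected, and the detection thresholds of Du, Hu and Lepsveridze (2026) for two large dimensions;
\item the power envelopes for eigenvalue tests in spiked models of Onatski, Moreira and Hallin (2014) and Johnstone and Onatski (2020), and the optimal linear spectral statistics of Dobriban (2017); and
\item the central limit theorems of Erd\H os and Schr\"oder (2018) and Cipolloni and Erd\H os (2020) for the difference between a linear spectral statistic of a matrix and that of its minor.
\end{enumerate}
None of these determines the best power of a spectral test. In the envelopes of item 2 the eigenvalues form a maximal invariant, so their likelihood ratio is an integral over a group. For $p_1\ge2$ the three spectra are not a maximal invariant under rotations of $\X$ and $\Y$, and that route is closed.

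Our objective is to find the limit experiment of the three spectra when $p_1$ is fixed and $\Sigma_{xx}$ is scalar, or $\X$ has been standardized. When $S_n$ has no outlying eigenvalues created by $\X$, the spectra turn out to carry no information on local alternatives beyond the single number $T_n$. When such outliers are present, they carry an explicit additional amount. In place of a group we use the isospectral deformations of finite-rank perturbations introduced in mechanics by Moser (1980); see also Adams, Harnad and Previato (1988). We show that these flows preserve the null distribution and mix the information that $T_n$ ignores. We are not aware of an earlier use of them to bound the power of a test.

The main results are stated in Section 2. Section 3 gives an example which measures the cost of using only spectra, and Section 4 contains some remarks. All proofs are in the last section.

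\section{Spectral tests in high dimensions}

\subsection{The limit experiment}

Write $q=p_1$ and $p=p_2$. For a symmetric $q\times q$ matrix $A$, let $\spec A$ be its ordered eigenvalues and $A^\circ=A-q^{-1}(\tr A)I$ its traceless part. Let $\Sym$ be the space of traceless symmetric matrices. A GOE matrix is symmetric, with independent centred normal entries of variance $2$ on the diagonal and $1$ above it. Its traceless part is called a traceless GOE matrix.

We make the following assumptions.
\begin{itemize}
\item[(a)] $q\ge2$ is fixed, $p/n\to c\in(0,\infty]$ and $p/n^2\to0$.
\item[(b)] $\Sigma_{xx}=\sigma I$ for a fixed $\sigma>0$. The eigenvalues of $\Sigma_{yy}$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.
\item[(c)] If
\[
\Delta:=c\int\frac{t^2}{(\sigma-t)^2}\,dH(t)\in(0,\infty]
\]
is less than one, the eigenvalues of $\Sigma_{yy}$ stay bounded away from $\sigma$.
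\end{itemize}
The inequality $\Delta<1$ is the familiar condition for a population spike $\sigma$ to produce outlying sample eigenvalues (Bai and Yao, 2012). Put $\omega=0$ if $\Delta\ge1$, and otherwise
\begin{equation}\label{omega}
\omega=\Big\{\frac{c(1-\Delta)}{\Delta\int t^2\,dH(t)}\Big\}^{1/2}\int\frac{t^2}{\sigma-t}\,dH(t).
\end{equation}

Let $\Theta_n\to\Theta$ be nonnegative definite $q\times q$ matrices, and let $\gamma_{yy}=\tr(\Sigma_{yy}^2)$. The local alternative $P_\Theta$ keeps the diagonal blocks of $\Sigma$ and has
\begin{equation}\label{alt}
\Sigma_{yy}^{-1}\Sigma_{yx}=a_nU\Theta_n^{1/2},\qquad a_n^2=\frac{\sigma p}{n\sqrt{\gamma_{yy}}},
\end{equation}
where $U$ is a uniformly distributed $p\times q$ matrix with $U'U=I$. The null law with the same diagonal blocks is $P_0$.

In general, power under $P_\Theta$ is an average over the direction $U$ of the regression coefficients. If $\Sigma_{yy}$ is scalar, the law of the three spectra does not depend on $U$, so that all statements below hold at each individual alternative. In that case the squared canonical correlations are the eigenvalues of $\sqrt p\,\Theta_n/n$.

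The limit experiment is built from three independent variables:
\[
\zeta\sim N(h,1)\ \text{ with }\ h=\frac{\tr\Theta}{\sqrt{2q}},\qquad G_0,\qquad G,
\]
where $G_0$ and $G-\omega\Theta^\circ$ are traceless GOE matrices. One observes $\zeta$ and
\[
R=\begin{cases}\spec G_0,&\Delta\ge1,\\
\big(\spec G_0,\ \spec(\sqrt{1-\Delta}\,G_0+\sqrt\Delta\,G)\big),&\Delta<1.\end{cases}
\]

\begin{theorem}\label{th1}
Suppose that (a)--(c) hold.
\begin{enumerate}
\item[(i)] There are functions $R_n$ of the three spectra such that $(T_n,R_n)\xrightarrow{d}(\zeta,R)$ under every $P_\Theta$.
\item[(ii)] For every sequence of spectral tests $\varphi_n$ there are a subsequence and a test $\varphi$ such that, along the subsequence,
\[
\E_\Theta\varphi_n\to\E_\Theta\varphi(\zeta,R)\quad\text{for all nonnegative definite }\Theta.
\]
\item[(iii)] If $\X$ is replaced by $\sqrt\sigma S_{xx}^{-1/2}\X$ before the spectra are computed, then (i) and (ii) hold with $G_0=0$.
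\end{enumerate}
\end{theorem}

The spectra in (iii) are unchanged by invertible linear transformations of $\X$. That part therefore applies to every positive definite $\Sigma_{xx}$, with $\sigma$ chosen by the statistician and with \eqref{alt} read for $\sqrt\sigma\,\Sigma_{xx}^{-1/2}\X$.

\subsection{The power of spectral tests}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. By Theorem \ref{th1}, the test $\{T_n>z_\alpha\}$ has limiting power $\Phi(h-z_\alpha)$.

\begin{theorem}\label{th2}
Suppose that (a)--(c) hold, with $\X$ either left as it is or standardized as in Theorem \ref{th1}(iii).
\begin{enumerate}
\item[(i)] If $\omega\Theta^\circ=0$, every sequence of spectral tests with $\limsup\E_0\varphi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\E_\Theta\varphi_n\le\Phi(h-z_\alpha).
\]
If $\omega=0$, the laws of the three spectra under two local alternatives with the same $\tr\Theta$ have total variation distance tending to zero.
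\item[(ii)] If $\omega\Theta^\circ\ne0$, there is a spectral test, depending on $(\sigma,c,H,\Theta)$, which has exact level $\alpha$ under every normal null distribution and whose limiting power under $P_\Theta$ is greater than $\Phi(h-z_\alpha)$.
\end{enumerate}
\end{theorem}

Thus $T_n$ is asymptotically uniformly most powerful among spectral tests, against the alternatives \eqref{alt}, if and only if $\omega=0$. The bound in (i) applies even to tests designed with knowledge of $\Sigma_{xx}$, $\Sigma_{yy}$ and $\Theta$. For scalar $\Theta$ it is just the Neyman--Pearson bound, so its substance lies in the nonscalar case.

When $\Sigma_{yy}=I$, formula \eqref{omega} becomes
\[
\omega^2=\Big(1-\frac{c}{(\sigma-1)^2}\Big)_+ .
\]
The trace test is then optimal in the class exactly when $|\sigma-1|\le\sqrt c$. This always holds if the two vectors have the same scale, or if $p_2/n\to\infty$.

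\section{An example}

The numerator of $T_n$ is proportional to the trace of the $q\times q$ matrix
\[
\Gamma_n=S_{xy}S_{yx}-n^{-1}\tr(S_{yy})S_{xx}.
\]
We compare all spectral tests with the test that rejects for large $\lambda_{\max}(\Gamma_n)$. Its critical value is taken from the \emph{rotation distribution}, obtained by multiplying the $n\times q$ matrix of residuals of $\X$ by a uniform $n\times n$ orthogonal matrix. This gives exact level $\alpha$ under every normal null distribution.

\begin{theorem}\label{th3}
Suppose that (a) holds, that $\Sigma_{xx}=I$ and $\Sigma_{yy}=I$, and that there is a single nonzero canonical correlation $\rho$, with
\[
\rho^2=h\sqrt{2p_1p_2}/n,\qquad h>1/\sqrt2.
\]
Every spectral test of asymptotic level $\alpha$ has limiting power at most $\Phi(h-z_\alpha)$. The test based on $\lambda_{\max}(\Gamma_n)$ has a limiting power $\pi(p_1)$, and $\pi(p_1)\to1$ as $p_1\to\infty$.
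\end{theorem}

For $\alpha=0.05$ and $h=0.72$ the bound for spectral tests is below $0.18$. For limiting power $0.95$ at this level, a spectral test needs $h\ge2z_{0.05}$. This is about $4.65$ times the value $1/\sqrt2$ beyond which the other test succeeds for large $p_1$.

\section{Concluding remarks}

In the setting of (a)--(c), the trace test exhausts the local information in the three spectra unless $\X$ creates outlying eigenvalues. Without outliers, the spectra cannot even distinguish one canonical correlation from $p_1$ equal ones with the same sum of squares. An improvement must then use more than the spectra, and the example shows that the gain can be large. For finite $c$, one may also standardize $\X$ and inflate its scale, since $\omega\to1$ as $\sigma\to\infty$.

We have not treated an unstandardized $\X$ with nonscalar covariance, non-normal data, or the case where $p_1$ grows with $n$.

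\section{Proofs}

After removing the mean we may write $nS_n=(X,Y)'(X,Y)$, where $X$ is $n\times q$, $Y$ is $n\times p$, and the rows of $(X,Y)$ are independent $N(0,\Sigma)$. Set
\begin{gather*}
A=YY'/n,\quad \tau_n=\tr(A)/n,\quad s_n^2=\tr\{(A-\tau_nI)^2\}/n,\quad B=(A-\tau_nI)/s_n,\\
V=X/\sqrt{n\sigma},\qquad \kappa_n=\sigma/s_n,\qquad K=B+\kappa_nVV'.
\end{gather*}
The matrix $\tau_nI+s_nK=A+XX'/n$ has the same nonzero eigenvalues as $S_n$. Given $Y$ and $S_{xx}$, a spectral test is therefore a function of $\spec K$.

Let $\mu_n$ be the spectral distribution of $B$, which has mean $0$ and variance $1$. Write $\mu_n(g)=\int g\,d\mu_n$, let $\lambda$ denote the identity function, and define
\[
W_n(g)=\sqrt n\{V'g(B)V-\mu_n(g)I\},\qquad M_k=W_n(\lambda^k).
\]
Direct substitution gives $M_0=\sqrt n(S_{xx}/\sigma-I)$ and
\begin{equation}\label{ident}
\hat\gamma_{yy}=k_nns_n^2,\qquad T_n=\frac{\sigma\tr M_1}{\sqrt{2\hat\gamma_{xx}}},\qquad \Gamma_n=\frac{\sigma s_n}{\sqrt n}M_1.
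\end{equation}

\subsection{Lemmas}

\begin{lemma}\label{l1}
In probability, $ns_n^2/\gamma_{yy}\to1$, $\kappa_n\to\kappa\ge0$, and $\mu_n$ converges to a law $\mu$ with compact infinite support. With probability tending to one, $\|B\|$ is bounded by a constant. The self-adjoint operator
\[
\cL g=\lambda g+\kappa g+\kappa\mu(g)
\]
on $L^2(\mu)$ has no eigenvalue if $\Delta\ge1$. If $\Delta<1$ it has exactly one, which is simple, with a unit eigenfunction $g_*$ satisfying
\begin{equation}\label{gstar}
\mu(g_*)=\sqrt{1-\Delta},\qquad \mu(\lambda g_*)=\omega\sqrt\Delta.
\end{equation}
This function is rational, and its pole is at a fixed positive distance from the spectrum of $B$ with probability tending to one.
\end{lemma}

\begin{proof}
The first limit is the consistency of $\hat\gamma_{yy}$ (Srivastava, 2005). Since $\cL^k1$ is a monic polynomial of degree $k$, the vector $1$ is cyclic. The eigenvalues of $\cL$ are thus simple, and they are the atoms of its spectral measure at $1$.

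If $c=\infty$, then $\kappa=0$ and $\mu$ is the semicircle law (Wang and Paul, 2014), so there is no eigenvalue. Bernstein's inequality and a net argument give $\|YY'-\tr(\Sigma_{yy})I\|\le C\sqrt{np}$ with probability tending to one, which bounds $\|B\|$.

Let $c<\infty$. Then $\|A\|$ is bounded with probability tending to one. The spectral distribution of $A$ converges to a law $\mu^A$ with mean $\tau=c\int t\,dH$ and variance $s^2=c\int t^2dH$. Its Stieltjes transform $m=m(z)$ solves
\begin{equation}\label{mp}
z=f(m):=-\frac1m+c\int\frac{t}{1+tm}\,dH(t)
\end{equation}
(Silverstein, 1995), and it has a nonzero density on part of $(0,\infty)$ (Silverstein and Choi, 1995). Up to an affine change, $\cL$ is the operator $g\mapsto xg+\sigma\mu^A(g)$ on $L^2(\mu^A)$. The spectral measure of the latter at $1$ has Stieltjes transform $m/(1+\sigma m)$.

Suppose this measure has an atom of mass $b>0$ at $x_0$. At $z=x_0+i\eta$ we then have $1/m+\sigma\sim-i\eta/b$ as $\eta\downarrow0$. The imaginary part of \eqref{mp} gives
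\[
1-c\int\frac{t^2}{|t+1/m|^2}\,dH(t)=\frac{\eta}{{\rm Im}(-1/m)}\to b.
\]
Fatou's lemma yields $\Delta\le1-b<1$. The same display shows that the integrand in \eqref{mp} is bounded in $L^2(H)$. We may therefore pass to the limit in \eqref{mp} and obtain $x_0=z_0:=f(-1/\sigma)$. Hence there is at most one eigenvalue, and none if $\Delta\ge1$.

Let $\Delta<1$. By (c), $\sigma$ is outside the support of $H$, and $f'(-1/\sigma)=\sigma^2(1-\Delta)>0$. By Silverstein and Choi (1995), these two conditions imply that $z_0$ is outside the support of $\mu^A$, with
\[
m(z_0)=-1/\sigma,\qquad m'(z_0)=\{\sigma^2(1-\Delta)\}^{-1}.
\]
In particular $z_0>0$. The same criterion, applied with $p/n$ and the spectral distribution of $\Sigma_{yy}$, excludes a fixed neighbourhood of $z_0$ from the support of the corresponding law for all large $n$. By Bai and Silverstein (1998), a smaller neighbourhood contains no eigenvalue of $A$ with probability tending to one.

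The function $g_*=-\sigma\sqrt{1-\Delta}/(x-z_0)$, with $x=\tau+s\lambda$, is a unit eigenfunction, and $\mu(g_*)=\sqrt{1-\Delta}$. Finally,
\[
\int\frac{x-\tau}{x-z_0}\,d\mu^A(x)=1-\frac{z_0-\tau}{\sigma}=-\frac c\sigma\int\frac{t^2}{\sigma-t}\,dH(t),
\]
which gives the second equality in \eqref{gstar}.
\end{proof}

We modify $g_*$ near its pole to make it continuous, and put $g_*=0$ if $\Delta\ge1$.

In Lemmas \ref{l2}--\ref{l6}, $B$ and $\kappa_n$ are deterministic sequences for which the conclusions of Lemma \ref{l1} hold. Under $P_0$ we have $V=Q(I+M_0/\sqrt n)^{1/2}$, where $Q$ is uniform subject to $Q'Q=I$ and independent of $M_0$. This formula defines the conditional law of $V$ given $M_0=v$ for every $v$ with $I+v/\sqrt n$ positive definite.

Let $W(g)$, $g\in L^2(\mu)$, be the centred normal field of symmetric matrices with
\[
{\rm Cov}\{W_{ij}(g),W_{kl}(\tilde g)\}=\mu(g\tilde g)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
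\]
Its traceless part $W^\circ$ is independent of its trace. Given $W(1)=v$, the field has the law of $g\mapsto\mu(g)v+W(g-\mu(g))$.

\begin{lemma}\label{l2}
Let $v_n\to v$. Given $M_0=v_n$, the variables $W_n(g)$, for finitely many continuous $g$, converge jointly in law to the $W(g)$ given $W(1)=v$. For each $r\ge1$ and all large $n$,
\[
\E\{\|W_n(g)\|^r\mid M_0=v\}\le C_r(1+\|v\|)^r\mu_n(g^2)^{r/2}.
\]
\end{lemma}

\begin{proof}
Put $D=g(B)-\mu_n(g)I$. Then
\[
W_n(g)=\mu_n(g)v+(I+v/\sqrt n)^{1/2}\sqrt n\,Q'DQ\,(I+v/\sqrt n)^{1/2}.
\]
Write $Q=\xi(\xi'\xi)^{-1/2}$ with $\xi$ standard normal, so that $Q$ and $\xi'\xi$ are independent. The matrix $\xi'D\xi/\sqrt n$ is a sum of independent centred terms in the eigenbasis of $B$. Lyapunov's theorem and $\xi'\xi/n\to I$ give the convergence. The moment bound follows from
\[
\E\|Q'DQ\|^r\,\E\lambda_{\min}(\xi'\xi)^r\le\E\|\xi'D\xi\|^r\le C_r(\tr D^2)^{r/2}.\qedhere
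\]
\end{proof}

In the next three lemmas $V$ is uniform on the sphere $\tr(V'V)=q$, and $\E^*$ denotes expectation for this law. The conditional laws given $M_0$ are the same as before. Now $M_0\in\Sym$ has bounded moments, and by the Wishart formula its density $p_n(v)$ is proportional to $\det(I+v/\sqrt n)^{(n-q-1)/2}$. This density converges locally uniformly to the traceless GOE density. By Lemma \ref{l2}, all $M_k$ have bounded moments and $(M_k^\circ)_{k\ge0}$ converges in law to $(W^\circ(\lambda^k))_{k\ge0}$.

For an antisymmetric $q\times q$ matrix $J$ and $r\in\{1,2\}$, let $D_{r,J}$ denote differentiation along the flow
\begin{equation}\label{flow}
\dot V=K^rVJ,\qquad K=B+\kappa_nVV'.
\end{equation}

\begin{lemma}\label{l3}
For every bounded measurable $\varphi$ and smooth $F$,
\begin{equation}\label{ibp}
\E^*\{\varphi(\spec K)\,D_{r,J}F(V)\}=0.
\end{equation}
Each $D_{r,J}M_k$ is a polynomial in the entries of $M_0,\dots,M_{k+r}$, with degree and coefficients bounded in $n$. Moreover,
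\begin{align}
D_{r,J}M_0&=[N_r,J],\qquad N_r:=\sqrt n(V'K^rV)^\circ,\label{dm0}\\
D_{1,J}M_k&=[M_{k+1}+\kappa_nM_k+\kappa_n\mu_n(\lambda^k)M_0,\,J]\nonumber\\
&\qquad+\kappa_nn^{-1/2}(M_kM_0J-JM_0M_k).\label{dmk}
\end{align}
\end{lemma}

\begin{proof}
Along \eqref{flow}, $\tr(V'V)$ has derivative $2\tr(V'K^rVJ)=0$, so the flow exists for all times. Also $\dot K=\kappa_n[K^r,VJV']$, whence $\tr(K^j\dot K)=0$ for every $j$. The spectrum of $K$ is thus constant.

The divergence of $V\mapsto K^rVJ$ equals
\[
\tr(K^r)\tr J+\kappa_n\sum_{j+l=r-1}\big\{\tr(K^j)\tr(V'K^lVJ)+\tr(V'K^{r-1}VJ)\big\}.
\]
It vanishes because $J$ is antisymmetric. The flow therefore preserves Lebesgue measure and the norm, and hence the uniform law on the sphere. So $\E^*\{\varphi(\spec K)F(V_t)\}$ does not depend on the time $t$, which proves \eqref{ibp}.

Put $C_k=V'B^kV=\mu_n(\lambda^k)I+M_k/\sqrt n$. Then
\[
\dot C_k=V'B^kK^rVJ-JV'K^rB^kV.
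\]
This is a polynomial in $C_0,\dots,C_{k+r}$ and $J$ that vanishes when all the $C_j$ are scalar, which proves the assertion on coefficients. The case $k=0$ is \eqref{dm0}. The identity $V'B^kKV=C_{k+1}+\kappa_nC_kC_0$ gives \eqref{dmk}.
\end{proof}

\begin{lemma}\label{l4}
Let $\varphi_n$ be functions of $\spec K$ with $|\varphi_n|\le1$. Suppose that $(\varphi_n,(M_k^\circ)_{k\ge0})$ converges in law under $\E^*$ to $(\varphi,(W^\circ(\lambda^k))_{k\ge0})$. Then $\psi=\E(\varphi\mid W^\circ)$ is a function of $\spec W^\circ(g_*)$. In particular it is constant if $\Delta\ge1$.
\end{lemma}

\begin{proof}
Apply \eqref{ibp}, with $r=1$, to a polynomial $F$ in finitely many $M_k^\circ$. By \eqref{dmk} and the moment bounds, we obtain in the limit
\[
\E(\psi\,\mathcal D_JF)=0,
\]
where $\mathcal D_J$ is the derivation determined by $\mathcal D_JW^\circ(g)=[W^\circ(\cL g),J]$.

We use the Wiener chaos decomposition (Janson, 1997). Identify the variable $\tr\{EW^\circ(g)\}$ with $g\otimes E\in L^2(\mu)\otimes\Sym$. On this first chaos, $\mathcal D_J$ is the bounded skew-adjoint operator $\cL\otimes{\rm ad}_J$, where ${\rm ad}_JE=[J,E]$. By skew-adjointness, $\mathcal D_J$ acts on a Wick product by applying this operator to each factor in turn and summing. It is thus a bounded skew-adjoint operator on each chaos. Polynomials are dense in $L^2(\mu)$, so $\mathcal D_J\psi_k=0$, where $\psi_k$ is the component of $\psi$ in the $k$th chaos.

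Represent $\cL$ as multiplication by $x$ on $L^2(\nu)$, where $\nu$ is its spectral measure at $1$. Then $\psi_k$ is a function of $(x_1,\dots,x_k)$ with values in $(\Sym)^{\otimes k}$, and
\begin{equation}\label{res}
\sum_{j=1}^kx_j\,{\rm ad}_J^{(j)}\psi_k(x_1,\dots,x_k)=0\qquad\nu^{\otimes k}\text{-a.e.},
\end{equation}
where ${\rm ad}_J^{(j)}$ acts on the $j$th factor.

Take $J=e_ae_b'-e_be_a'$. The operators ${\rm ad}_J^{(j)}$ commute, are skew-symmetric, and have eigenvalues in $\{0,\pm i,\pm2i\}$. By \eqref{res}, the component of $\psi_k$ with joint eigenvalue $(il_1,\dots,il_k)$ vanishes off the hyperplane $\sum_jl_jx_j=0$. If $l_j\ne0$, Fubini's theorem shows that the part of this hyperplane on which $x_j$ is not an atom of $\nu$ is a null set.

Hence ${\rm ad}_J^{(j)}\psi_k=0$ for all $J$, almost everywhere on the set where $x_j$ is not an atom. No nonzero element of $\Sym$ commutes with every $J$, so $\psi_k=0$ on this set. It follows that $\psi_k$ is carried by the point at which every $x_j$ equals the unique atom of $\nu$, if there is one. This means that $\psi$ is a function of $W^\circ(g_*)$.

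Finally, for orthogonal $O$, the map $V\mapsto VO$ preserves $K$ and the law of $V$, and conjugates every $M_k$ by $O$. Thus $\psi$ is invariant under conjugation.
\end{proof}

The flows change $S_{xx}$, which a spectral test also observes in part. The next lemma allows us to hold $S_{xx}$ fixed.

\begin{lemma}\label{l5}
Let $\varphi_n$ be continuous functions of $\spec K$ with $|\varphi_n|\le1$. Let $F$ be a smooth compactly supported function of finitely many $M_k^\circ$. Then the functions
\[
e_n(v)=\E(\varphi_nF\mid M_0=v),\qquad v\in\Sym,
\]
are asymptotically equicontinuous on bounded sets.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the open set of $(A_1,A_2)\in(\Sym)^2$ for which the map
\[
(J_1,J_2)\mapsto[A_1,J_1]+[A_2,J_2]
\]
from pairs of antisymmetric matrices to $\Sym$ is onto. A matrix of $\Sym$ orthogonal to its range commutes with $A_1$ and $A_2$. Such a matrix is zero if $A_1$ has simple eigenvalues and $A_2$ has no zero entry in the eigenbasis of $A_1$. Hence $\mathcal U$ has full Lebesgue measure.

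Expanding $V'K^rV$ in the $C_k$ shows that $N_r$ is a polynomial in the $M_k$ with bounded coefficients, and that
\[
N_1=M_1^\circ+2\kappa M_0+o_P(1),\qquad N_2=M_2^\circ+2\kappa M_1^\circ+3\kappa^2M_0+o_P(1).
\]
The functions $1,\lambda,\lambda^2$ are linearly independent in $L^2(\mu)$. By Lemma \ref{l2}, the limit law of $(N_1,N_2)$ given $M_0=v_n\to v$ is therefore a nondegenerate normal law whose mean is linear in $v$. Fix a ball of values of $v$ and $\varepsilon>0$. We can then choose $\chi\in C_c^\infty(\mathcal U)$, with $0\le\chi\le1$, such that
\begin{equation}\label{cut}
\limsup_n\sup_v\E\{1-\chi(N_1,N_2)\mid M_0=v\}\le\varepsilon.
\end{equation}

Fix $E\in\Sym$, and let $J$ run over a basis of the antisymmetric matrices. The Moore--Penrose inverse gives smooth functions $b_{r,J}$ on $\mathcal U$ with $\sum_{r,J}b_{r,J}(A_1,A_2)[A_r,J]=E$. Evaluate $b_{r,J}$ and $\chi$ at $(N_1,N_2)$. For $f\in C_c^\infty(\Sym)$, apply \eqref{ibp} to $f(M_0)b_{r,J}\chi F$ and sum over $r$ and $J$. By \eqref{dm0},
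\[
\E^*\{\varphi_n\chi F\,\partial_Ef(M_0)\}=-\E^*\{\varphi_nf(M_0)\varrho_n\},\qquad
\varrho_n=\sum_{r,J}D_{r,J}(b_{r,J}\chi F).
\]
By Lemma \ref{l3}, $|\varrho_n|$ is bounded by a fixed polynomial in finitely many $\|M_k\|$. The continuous function
\[
u_n(v)=p_n(v)\E(\varphi_n\chi F\mid M_0=v)
\]
thus has distributional derivative $\partial_Eu_n(v)=p_n(v)\E(\varphi_n\varrho_n\mid M_0=v)$. By Lemma \ref{l2}, this derivative is bounded on the ball, uniformly for large $n$. The $u_n$ are consequently uniformly Lipschitz there. Since $p_n$ converges uniformly on the ball to a positive continuous function, \eqref{cut} completes the proof.
\end{proof}

For bounded continuous $F$ on $\Sym$, define
\[
\bar F(v,z)=\E\{F(W^\circ(\lambda))\mid W^\circ(1)=v,\ \spec W^\circ(g_*)=\spec z\}.
\]
If $\Delta\ge1$, this is the constant $\E F(W^\circ(\lambda))$. If $\Delta<1$, then \eqref{gstar} gives
\begin{equation}\label{decomp}
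W^\circ(g_*)=\sqrt{1-\Delta}\,G_0+\sqrt\Delta\,G,\qquad W^\circ(\lambda)=\omega G+\sqrt{1-\omega^2}\,G_1,
\end{equation}
where $G_0=W^\circ(1)$, $G$ and $G_1$ are independent traceless GOE matrices. Under the conditioning, $W^\circ(g_*)=OzO'$, where $O$ has density proportional to $\exp\{-\|OzO'-\sqrt{1-\Delta}\,v\|_F^2/(4\Delta)\}$ on the orthogonal group. This gives a bounded continuous version of $\bar F$.

\begin{lemma}\label{l6}
Let $v_n\to v$ be symmetric matrices. For arbitrary measurable functions $\varphi_n$ of $\spec K$ with $|\varphi_n|\le1$,
\[
\E\big[\varphi_n\{F(M_1^\circ)-\bar F(M_0^\circ,W_n^\circ(g_*))\}\mid M_0=v_n\big]\to0.
\]
\end{lemma}

\begin{proof}
Divide $V$ by $\{1+\tr(v_n)/(q\sqrt n)\}^{1/2}$ and change $\kappa_n$ so as to preserve $K$. The traceless matrices are multiplied by a factor tending to one, so we may assume $\tr v_n=0$. By approximation in $L^1$ of the conditional law, we may also assume that $\varphi_n$ is continuous.

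Every subsequence has a further subsequence to which Lemma \ref{l4} applies, with some limit $\psi$. For $F_1$ as in Lemma \ref{l5} and $f\in C_c^\infty(\Sym)$,
\[
\E^*\{\varphi_nF_1f(M_0)\}\to\E\{e(W^\circ(1))f(W^\circ(1))\},\qquad e(u):=\E\{\psi F_1\mid W^\circ(1)=u\}.
\]
The function $e$ is continuous. Indeed, $\psi$ is either constant or a bounded function of $\sqrt{1-\Delta}\,u+\sqrt\Delta\,G$, and $G$ has a density. Let $f$ concentrate at $v$ and use Lemma \ref{l5}. This gives
\[
\E(\varphi_nF_1\mid M_0=v_n)\to\E\{\psi F_1\mid W^\circ(1)=v\}.
\]
By Lemma \ref{l2} and polynomial approximation of $g_*$, this extends to bounded continuous functions $F_1$ of $(M_0^\circ,M_1^\circ,W_n^\circ(g_*))$. Take $F_1=F-\bar F$. The limit is zero, because $\psi$ is a function of $\spec W^\circ(g_*)$.
\end{proof}

The last lemma computes the likelihood ratio of the full sample.

\begin{lemma}\label{l7}
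There are laws $\tilde P_\Theta$, at total variation distance $o(1)$ from $P_\Theta$, such that under $P_0$
\[
\log\frac{d\tilde P_\Theta}{dP_0}=\frac12\tr(\Theta M_1)-\frac14\tr(\Theta^2)+o_P(1).
\]
\end{lemma}

\begin{proof}
Write $U=\eta(\eta'\eta)^{-1/2}$, where $\eta$ is a standard normal $p\times q$ matrix. Given $(Y,\eta)$, the matrix $X$ has mean $Y\beta$ and independent rows with covariance $\Psi$, where
\[
\beta=a_nU\Theta_n^{1/2},\qquad \Psi=\sigma I-\beta'\Sigma_{yy}\beta.
\]
Define $\tilde P_\Theta$ by using instead
\[
\tilde\beta=a_np^{-1/2}\eta\,\Theta_n^{1/2},\qquad \tilde\Psi=\sigma I-a_n^2p^{-1}\tr(S_{yy})\Theta_n.
\]
Since $a_n^2=O(\sqrt p/n)\to0$, both covariances tend to $\sigma I$ in probability. On the negligible event where $\tilde\Psi$ is not positive definite, use the null law.

We have $\E\|U-\eta/\sqrt p\|_F^2\le\E\|I-\eta'\eta/p\|_F^2=O(1/p)$. Also, both $U'\Sigma_{yy}U$ and $p^{-1}\tr(S_{yy})I$ are within $O_P(p^{-1/2})$ of $p^{-1}\tr(\Sigma_{yy})I$. Hence
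\[
\|Y(\beta-\tilde\beta)\|_F^2=O_P(p^{-1/2}),\qquad n\|\Psi-\tilde\Psi\|_F^2=O_P(1/n).
\]
The conditional Kullback--Leibler divergence therefore tends to zero in probability, and the total variation distance tends to zero.

Integrate out $\eta$. Under $\tilde P_\Theta$ and given $Y$, the vector $\xi={\rm vec}(X)/\sqrt\sigma$ is $N(0,I+D)$, with
\[
D=s_n\gamma_{yy}^{-1/2}\,\Theta_n\otimes B.
\]
By Lemma \ref{l1}, $\|D\|\to0$ and $\tr D^2\to\tr\Theta^2$ in probability, while $\tr D=0$. Under $P_0$, the log likelihood ratio is thus
\[
\tfrac12\xi'\{I-(I+D)^{-1}\}\xi-\tfrac12\log\det(I+D)=\tfrac12\xi'D\xi-\tfrac14\tr D^2+o_P(1).
\]
Finally, $\xi'D\xi=\tr(\Theta M_1)+o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

We repeatedly condition on $Y$ and $M_0$ under $P_0$. The matrix $M_0$ is independent of $Y$ and converges in law to a GOE matrix. By Lemma \ref{l1}, Skorokhod's representation and dominated convergence, conclusions proved for deterministic sequences $(B,\kappa_n,v_n)$ carry over. In Lemma \ref{l6} this is applied to the supremum over $\varphi_n$, which tends to zero because the sequence $\varphi_n$ is arbitrary.

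\medskip\noindent(i) By \eqref{ident}, $T_n=\tr M_1/\sqrt{2q}+o_P(1)$. The first component of $R_n$ is $\spec M_0^\circ$, which is a function of $\spec S_{xx}$.

For $\Delta<1$ we construct the second component by the determinant argument used for spiked eigenvalues (Bai and Yao, 2008). Let $m_n$ be the Stieltjes transform of the spectral distribution of $A$. With probability tending to one, $1+\sigma m_n$ has a unique root $z_n$ near $z_0$, and $z_n\to z_0$. For fixed $t$ and $z=z_n+t/\sqrt n$, the statistic
\[
d_n(t)=n^{q/2}\frac{\det(A+XX'/n-zI)}{\det(A-zI)}=\det\big[\sqrt n\{I+\sigma V'(A-zI)^{-1}V\}\big]
\]
is a function of the three spectra. A Taylor expansion of $m_n$, the values of $m(z_0)$ and $m'(z_0)$, and Lemma \ref{l2} give
\[
\{\sigma m'(z_0)\}^{-q}d_n(t)=\det\{tI-\sigma\sqrt{1-\Delta}\,W_n(g_*)\}+o_P(1).
\]
Interpolate the left side at $t=1,\dots,q$ by a monic polynomial of degree $q$. Take the real parts of its roots, order and centre them, and divide by $\sigma\sqrt{1-\Delta}$. By continuity of roots, the result is $\spec W_n^\circ(g_*)+o_P(1)$. This is the second component of $R_n$. It is set to zero when the construction is not defined.

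Lemma \ref{l2} now gives (i) under $P_0$, and also conditionally on $Y$ and $M_0$. By Lemma \ref{l7} and Le Cam's lemmas (van der Vaart, 1998), $P_\Theta$ is contiguous to $P_0$ and shifts the limit $W(g)$ by $\mu(\lambda g)\Theta$. Thus $\zeta=\tr W(\lambda)/\sqrt{2q}$ is shifted by $h$, $G_0$ is unchanged, and $G$ is shifted by $\omega\Theta^\circ$.

\medskip\noindent(ii) Choose a subsequence along which, under $P_0$,
\[
(\varphi_n,T_n,R_n,M_1^\circ)\xrightarrow{d}(\phi,\zeta,R,W^\circ(\lambda)).
\]
Let $f$ and $F$ be bounded and continuous. Suppose first that $F$ is invariant under orthogonal conjugation. Then $\bar F(v,z)$ depends only on $(\spec v,\spec z)$, and it is a version of $\E\{F(W^\circ(\lambda))\mid R\}$. Lemma \ref{l6}, applied to the spectral statistic $\varphi_nf(T_n)$, gives
\begin{equation}\label{key}
\E\{\phi f(\zeta)F(W^\circ(\lambda))\}=\E\big[\phi f(\zeta)\E\{F(W^\circ(\lambda))\mid R\}\big].
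\end{equation}
The map $X\mapsto XO$ preserves $P_0$ and the three spectra, and conjugates $M_1^\circ$. Both sides of \eqref{key} are therefore unchanged when $F$ is averaged over conjugations, so the invariance assumption can be dropped. Monotone convergence extends \eqref{key} to nonnegative continuous $f$ and $F$.

The limiting likelihood ratio in Lemma \ref{l7} is $f(\zeta)F(W^\circ(\lambda))$, with
\[
f(\zeta)=e^{h\zeta-h^2/2},\qquad F(w)=\exp\{\tfrac12\tr(\Theta^\circ w)-\tfrac14\tr(\Theta^{\circ2})\}.
\]
Hence $\ell(R)=\E\{F(W^\circ(\lambda))\mid R\}$ is the likelihood ratio of $R$ in the limit experiment. Le Cam's third lemma and \eqref{key} yield
\[
\E_\Theta\varphi_n\to\E\{\phi\,e^{h\zeta-h^2/2}\ell(R)\}=\E_\Theta\varphi(\zeta,R),
\]
where $\varphi(\zeta,R)=\E(\phi\mid\zeta,R)$ does not depend on $\Theta$.

\medskip\noindent(iii) Standardization replaces $V$ by $Q$. Under $P_0$, the resulting law is the conditional law given $M_0=0$. It changes $M_1$ by $o_P(1)$, so Lemma \ref{l7} is unaffected. The preceding argument applies with $v_n=0$. \qed

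\subsection{Proof of Theorem \ref{th2}}

(i) If $\omega\Theta^\circ=0$, the law of $R$ is the same as under the null, and $R$ is independent of $\zeta$. By the Neyman--Pearson lemma, a level $\alpha$ test in the limit experiment has power at most $\Phi(h-z_\alpha)$. Theorem \ref{th1}(ii), applied along subsequences, gives the bound. If $\omega=0$, the same theorem shows that the powers of any sequence of spectral tests at two alternatives with equal $\tr\Theta$ differ by $o(1)$. This is the assertion on total variation.

\medskip\noindent(ii) Here $h>0$ and $\Delta<1$. The function $\ell$ is positive and continuous, being a ratio of integrals of normal densities over orthogonal groups. Reject when $e^{hT_n}\ell(R_n)$ exceeds the upper $\alpha$-quantile of its rotation distribution, and randomize at ties.

Under every normal null, the law of $(X,Y)$ is unchanged when $X$ is multiplied on the left by an orthogonal matrix. The level is therefore exactly $\alpha$. The rotation distribution of a spectral statistic depends only on $\spec S_{xx}$ and $\spec S_{yy}$, so the test is spectral.

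The rotation distribution is also the conditional null law given $Y$ and $M_0$. When $M_0^\circ\to v$, it converges to the null law of $e^{h\zeta}\ell(R)$ given $G_0=v$. That law has a positive density on $(0,\infty)$, and its upper $\alpha$-quantile $k(v)$ is a continuous function of $\spec v$. By contiguity, the limiting power is
\[
P_\Theta\{e^{h\zeta}\ell(R)>k(G_0)\}.
\]

The law of $\spec G_0$ is the same under both hypotheses. The last event is thus the Neyman--Pearson test given $\spec G_0$. The test $\{\zeta>z_\alpha\}$ also has conditional level $\alpha$, so it is strictly less powerful unless the two tests agree almost surely. Agreement would make $\ell(R)$ a function of $\spec G_0$, and hence equal to one. This is impossible, because the alternative increases the mean of $\|\sqrt{1-\Delta}\,G_0+\sqrt\Delta\,G\|_F^2$, a function of $R$, by
\[
\Delta\omega^2\tr(\Theta^{\circ2})>0.
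\]
For standardized $\X$, the same proof applies with $G_0=0$. \qed

\subsection{Proof of Theorem \ref{th3}}

Here $\Delta=\infty$, and $\Theta=h\sqrt{2q}\,ee'$ for a unit vector $e$. The bound for spectral tests follows from Theorem \ref{th2}(i).

The law of $\Gamma_n$ and its rotation distribution do not depend on $U$. By \eqref{ident}, the second test rejects for large $\lambda_{\max}(M_1)$. By Lemma \ref{l2}, its critical value converges to the upper $\alpha$-quantile $t_q$ of $\lambda_{\max}(G')$, where $G'$ is a $q\times q$ GOE matrix. Lemma \ref{l7} then gives
\[
\pi(q)=P\{\lambda_{\max}(G'+h\sqrt{2q}\,ee')>t_q\}.
\]
As $q\to\infty$ we have $t_q/\sqrt q\to2$. For $\theta>1$, the largest eigenvalue of $G'/\sqrt q+\theta ee'$ converges in probability to $\theta+1/\theta>2$ (Benaych-Georges and Nadakuditi, 2011). Taking $\theta=h\sqrt2$ shows that $\pi(q)\to1$. \qed

\section*{References}
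{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, M. R., Harnad, J. and Previato, E. (1988). Isospectral Hamiltonian flows in finite and infinite dimensions I. {\it Comm. Math. Phys.} 117, 451--500.

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. {\it Ann. Probab.} 26, 316--345.

Bai, Z. D. and Yao, J. (2008). Central limit theorems for eigenvalues in a spiked population model. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 447--474.

Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\it J. Multivariate Anal.} 106, 167--177.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\it Adv. Math.} 227, 494--521.

Cipolloni, G. and Erd\H os, L. (2020). Fluctuations for linear eigenvalue statistics of sample covariance matrices. arXiv:1806.08751.

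Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. arXiv:1602.06896.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Erd\H os, L. and Schr\"oder, D. (2018). Fluctuations of rectangular Young diagrams of interlacing Wigner eigenvalues. arXiv:1608.05163.

Janson, S. (1997). {\it Gaussian Hilbert Spaces.} Cambridge University Press.

Jiang, D., Bai, Z. D. and Zheng, S. (2013). Testing the independence of sets of large-dimensional variables. {\it Sci. China Math.} 56, 135--147.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. arXiv:1509.07269.

Li, W., Chen, J. and Yao, J. (2015). Testing the independence of two random vectors where only one dimension is large. arXiv:1504.04935.

Moser, J. (1980). Geometry of quadrics and spectral theory. In {\it The Chern Symposium 1979}, 147--188. Springer.

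Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. arXiv:1210.5663.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. {\it J. Multivariate Anal.} 55, 331--339.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. {\it J. Multivariate Anal.} 54, 295--309.

Srivastava, M. S. (2005). Some tests concerning the covariance matrix in high dimensional data. {\it J. Japan Statist. Soc.} 35, 251--272.

Srivastava, M. S. and Reid, N. (2012). Testing the structure of the covariance matrix with fewer observations than the dimension. {\it J. Multivariate Anal.} 112, 156--171.

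van der Vaart, A. W. (1998). {\it Asymptotic Statistics.} Cambridge University Press.

Wang, L. and Paul, D. (2014). Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. {\it J. Multivariate Anal.} 126, 25--52.

Wilks, S. S. (1935). On the independence of $k$ sets of normally distributed statistical variables. {\it Econometrica} 3, 309--326.
\par}

\end{document}
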